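# Lossless Reduction of Adversarial Risk to the Data Manifold: A Sharp Threshold at Dimension 4d − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses map an input back to the data manifold and classify it there. We ask whether this step can be free. Is there one continuous, label-free map onto the manifold that leaves the optimal adversarial risk unchanged, for every distribution and every small Euclidean budget? For a generic compact $d$-manifold in $\mathbb R^D$, we prove that such a map exists if and only if the second fundamental form is a nonsingular bilinear map. It therefore exists generically when $D\ge 4d-1$, and it fails to exist on an open set of manifolds when $D\le 4d-2$. The map is usually not the nearest-point projection. Making a classifier constant along normal directions is free exactly on extrinsically symmetric manifolds, and we compute its price on all others. Among hypersurfaces of dimension at least two, only ellipsoids admit a lossless map.

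## 1 Introduction

An accurate classifier can often be fooled by a small change of its input. One explanation is geometric. The data occupy a low-dimensional manifold, while the attacker may use the whole input space. This suggests a division of labor: first undo the off-manifold part of the attack, which should need no labels, and then solve a low-dimensional problem on the manifold.

Zhang et al. [1] developed this view by separating normal from in-manifold perturbations. They bounded the adversarial risk at budget $\epsilon$ by the standard risk, the normal risk, the in-manifold risk at budget $2\epsilon$, and a remainder that vanishes when the normal risk does. They proposed that the normal directions offer robustness that can be gained without a trade-off. An upper bound does not settle this, because removing the off-manifold directions might exclude every optimal classifier.

We determine when these directions can be removed at no cost in adversarial risk. Call a continuous retraction onto the manifold a *purifier*. Call it *lossless* if classifiers that see only its output still reach the optimal adversarial risk, for all distributions and all small budgets. We prove three things.

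- A generic $d$-manifold in $\mathbb R^D$ has a lossless purifier when $D\ge4d-1$. This threshold is sharp for every $d$ (Theorems 1 and 2).
- Projection along the normal directions is lossless only on extrinsically symmetric manifolds. Elsewhere it wastes an amount of budget of order $\epsilon^5$. Although this amount is small, it can raise the risk from $0$ to $1/2$ (Theorem 3).
- In codimension one and for $d\ge2$, a lossless purifier exists only on ellipsoids (Theorem 4).

High codimension, usually seen as a source of vulnerability, is thus what permits an exact reduction to a generic manifold.

### 1.1 Related Works

**Manifold Assumption and Purification.** On-manifold and off-manifold attacks were contrasted in [2], and [3] emphasized the harm done by high codimension. Purification defenses include [4, 5]. Besides [1], two results are closest to ours. Fawzi, Fawzi and Fawzi [6, Theorem 2] showed that nearest-point projection turns an in-manifold robust radius $r$ into an ambient radius of at least $r/2$. Dobriban et al. [7, Appendix A.4] observed that projection loses nothing when the data lie in an affine subspace. We know of no earlier exact reduction on general curved manifolds, and of no earlier obstruction to one.

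**Optimal Adversarial Risk.** The optimal binary risk is governed by oppositely labeled pairs within distance $2\epsilon$ [8, 9]. Our Lemma 1 rests on the same observation. Recent work locates optimal robust classifiers relative to the Bayes classifier when the data have a full-dimensional density [10].

**Geometric Tools.** Harrison [11] studied nonsingular second fundamental forms, their link to the map $(x,x')\mapsto x+x'$, and their genericity for $D\ge4d-1$. We use Hopf's embedding of projective space by such a form [12]. The flow in Lemma 2 is a known device for Lagrangian neighborhoods [13, Sections 2.1 and 4.1], which we apply to a one-form on chords. Theorems 3 and 4 invoke classical characterizations of symmetric submanifolds [14] and of quadrics [15].

## 2 MANIFOLD BASED RISK REDUCTION

We first fix notation. The main results are in Section 2.3.

### 2.1 Data Manifold

Let $\mathcal M\subset\mathbb R^D$ be a compact connected smooth $d$-manifold without boundary, with $1\le d<D$. The norm $|\cdot|$ is Euclidean, and $B_\epsilon(\cdot)$ denotes the open $\epsilon$-neighborhood of a point or set. Write $T_z$ and $N_z$ for the tangent and normal spaces at $z$, and $\Pi_z$ for the orthogonal projection onto $T_z$. The nearest-point projection $\pi$ onto $\mathcal M$ is smooth near $\mathcal M$.

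Near $z$, the manifold is a graph over $T_z$:
$$X_z(u)=z+u+h_z(u),\qquad h_z(u)=\tfrac12\mathrm{II}_z(u,u)+\tfrac16C_z(u,u,u)+O(|u|^4)\in N_z. \tag{1}$$
Here $\mathrm{II}$ is the second fundamental form, and the symmetric trilinear map $C=\nabla\mathrm{II}$ is its covariant derivative. Let $h_z^+$ and $h_z^-$ be the even and odd parts of $h_z$. By compactness, the words "close" and "small" and the symbol $O(\cdot)$ can be taken uniformly over $\mathcal M$.

**Definition 1 (Semifree Manifold [11]).** $\mathcal M$ is *semifree* if $\mathrm{II}_z(a,b)\ne0$ for every $z$ and all nonzero $a,b\in T_z$.

### 2.2 Robustness and Risk

Data $(x,y)$ follow a distribution $p$ on $\mathcal M\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$ is a finite label set. A classifier is a Borel map into $\mathcal Y$. We use $f$ for functions on $\mathbb R^D$ and $g$ for functions on $\mathcal M$.

**Definition 2 (Adversarial Risk).**
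$$R_{adv}(f,\epsilon)=\Pr_{(x,y)\sim p}\big[\exists w\in B_\epsilon(x):f(w)\ne y\big].$$

**Definition 3 (Lossless Purifier).** A *purifier* is a continuous map $P$ from a neighborhood of $\mathcal M$ to $\mathcal M$ that fixes every point of $\mathcal M$. It is *lossless* if there is $\Delta>0$ such that, for every $0<\epsilon\le\Delta$, every $\mathcal Y$ and every $p$,
$$\inf_gR_{adv}(g\circ P,\epsilon)=\inf_fR_{adv}(f,\epsilon).$$

Continuity excludes maps that hide the whole input in the digits of the output.

Call $x,x'\in\mathcal M$ *$\epsilon$-confusable* if $P(B_\epsilon(x))$ meets $P(B_\epsilon(x'))$.

**Lemma 1.** *Let $P$ be a purifier and let $\epsilon,\eta>0$ be small.*

*(i) Suppose that $|x-x'|<2\eta$ for all $\epsilon$-confusable pairs. Then for every bounded $f:\mathbb R^D\to\mathbb R$ there is a Borel $g$ with*
$$\inf_{B_\eta(x)}f\le g(P(w))\le\sup_{B_\eta(x)}f\qquad(x\in\mathcal M,\ w\in B_\epsilon(x)).$$
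*If $f$ is a classifier, so is $g$, and $R_{adv}(g\circ P,\epsilon)\le R_{adv}(f,\eta)$ for every $p$.*

*(ii) Otherwise, some binary distribution with a density on $\mathcal M$ has $\inf_fR_{adv}(f,\eta)=0$ and $\inf_gR_{adv}(g\circ P,\epsilon)\ge1/2$.*

*Proof.* (i) Set
$$g(z)=\sup\Big\{\inf_{B_\eta(x')}f:\ x'\in\mathcal M,\ z\in P(B_\epsilon(x'))\Big\}.$$
The lower bound is immediate. If $z\in P(B_\epsilon(x))$, each ball $B_\eta(x')$ in this formula meets $B_\eta(x)$, which gives the upper bound. Each set $\{g>t\}$ is the image of an open set under $P$, so it is $\sigma$-compact. If $f$ takes values in $\mathcal Y$, so does $g$, and $g\circ P$ is robustly correct wherever $f$ is.

(ii) Confusable pairs form an open set, and two close distinct points of $\mathcal M$ can always be moved farther apart. So there are nonempty open $V,V'\subset\mathcal M$ such that all pairs in $V\times V'$ are confusable and more than $2\eta$ apart. Give $V$ and $V'$ opposite labels and mass $1/2$ each. Their $\eta$-neighborhoods are disjoint, so the optimal risk is zero. No $g\circ P$ is robustly correct at both a point of $V$ and a point of $V'$. ∎

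Consequently, $P$ is lossless if and only if, for some $\Delta>0$,
$$|x-x'|\le2\max\{|x-w|,|x'-w'|\} \tag{2}$$
whenever $x,x'\in\mathcal M$, $w\in B_\Delta(x)$, $w'\in B_\Delta(x')$ and $P(w)=P(w')$.

### 2.3 Main Result: Exact Reduction of Risk

**Theorem 1 (Lossless Reduction).** *Let $\mathcal M$ be semifree. There are $\Delta>0$ and a purifier $P$ on $B_\Delta(\mathcal M)$, both depending only on $\mathcal M$, with the following properties. The map $P$ is $C^{1,1}$, meaning that its derivative is Lipschitz, and $P(w)=\pi(w)+O(\operatorname{dist}(w,\mathcal M)^2)$. Moreover:*

*(i) If $x,x'\in\mathcal M$, $w\in B_\Delta(x)$, $w'\in B_\Delta(x')$ and $P(w)=P(w')$, then*
$$|x-x'|^2\le2|x-w|^2+2|x'-w'|^2. \tag{3}$$

*(ii) For every $\epsilon\le\Delta$ and every bounded $f:\mathbb R^D\to\mathbb R$, there is a Borel $g:\mathcal M\to\mathbb R$ such that*
$$\inf_{B_\epsilon(x)}f\le g(P(w))\le\sup_{B_\epsilon(x)}f\qquad(x\in\mathcal M,\ w\in B_\epsilon(x)).$$

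*(iii) For every $\epsilon\le\Delta$, every number of classes and every distribution,*
$$\inf_fR_{adv}(f,\epsilon)=\inf_gR_{adv}(g\circ P,\epsilon).$$

**Remark.**

1. The right side of (iii) is an in-manifold risk, in which the attacker moves $x$ within $P(B_\epsilon(x))\subset\mathcal M$. For the optimal risk, the four-term bound of [1] is thus replaced by an identity with one term.
2. Part (ii) covers real-valued scores. For any convex loss, such as the hinge, logistic or squared loss, the adversarial loss of $g\circ P$ is at most that of $f$ at every data point.
3. Composing with $P$ does not change the standard risk of $g$. We do not claim that $g$ agrees with $f$ on $\mathcal M$.

The next theorem shows that, generically, the hypothesis of Theorem 1 is also necessary, even for purifiers that are merely continuous.

**Theorem 2 (Tightness of the Reduction).** *Fix a closed connected $d$-manifold that embeds in $\mathbb R^D$, and give its embeddings the $C^\infty$ topology. There is an open dense set $\mathcal G$ of embeddings such that a member of $\mathcal G$ has a lossless purifier if and only if it is semifree. Furthermore:*

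1. *If $D\ge4d-1$, every member of $\mathcal G$ has a lossless purifier.*
2. *If $D\le4d-2$, a nonempty open set of embeddings has none.*
3. *If $D<2d$, no member of $\mathcal G$ has one.*

When there is no lossless purifier, Lemma 1 shows that every purifier raises the optimal risk from $0$ to at least $1/2$ on suitable distributions, at arbitrarily small budgets.

### 2.4 Reduction along the Normal Directions

Eliminating normal perturbations, as proposed in [1], corresponds to the purifier $\pi$. A manifold is *extrinsically symmetric* if it is invariant under reflection in each affine normal space $z+N_z$. Examples are round spheres, products of round circles, and $SO(n)\subset\mathbb R^{n\times n}$.

**Theorem 3 (Price of Normal Robustness).** *Let $\gamma$ be the maximum of $|C_z(v,v,v)|$ over unit tangent vectors. For small $\epsilon$, let $\eta(\epsilon)$ be the least $\eta$ such that $\inf_gR_{adv}(g\circ\pi,\epsilon)\le\inf_fR_{adv}(f,\eta)$ for all distributions. Then*
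$$\eta(\epsilon)=\epsilon+\frac{\gamma^2}{72}\epsilon^5+O(\epsilon^7).$$
*The purifier $\pi$ is lossless if and only if $\mathcal M$ is extrinsically symmetric.*

*If $\mathcal M$ is not extrinsically symmetric, then for every small $\epsilon$ and every $\delta\in(0,1)$ there is a binary distribution with positive density on $\mathcal M$ such that:*

- *its optimal adversarial risk is at most $\delta$;*
- *every classifier that is constant on the normal disc $(z+N_z)\cap B_\epsilon(z)$ for almost every $z$ has adversarial risk at least $(1-\delta)/2$.*

The last statement covers every classifier with zero normal adversarial risk. The proof is in Appendix B.

### 2.5 Proofs of Theorems 1 and 2

We reduce Theorem 1 to four lemmas, which are proved in Appendix A. We then prove Theorem 2.

#### 2.5.1 Proof Outline of Theorem 1

For a close pair $x,x'\in\mathcal M$, define its midpoint, its half-chord, and a one-form on the space of pairs:
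$$m=\frac{x+x'}2,\qquad c=\frac{x-x'}2,\qquad\alpha=\langle c,dm\rangle.$$
Inequality (2) is tight at $w=w'=m$. This suggests making the fiber of $P$ through $m$ orthogonal to the chord. We first decide where the midpoints must be sent.

**Definition 4 (Center Map).** A *center map* is a smooth map $\mu$ from close pairs to $\mathcal M$ such that $\mu(x,x)=x$, $\mu(x,x')=\mu(x',x)$, and $\alpha$ vanishes on $\ker d\mu$.

By the inverse function theorem, close pairs have coordinates $(z,u)$ in the tangent bundle, given by $(x,x')=(X_z(u),X_z(-u))$. In these coordinates,
$$m=z+h_z^+(u),\qquad c=u+h_z^-(u),\qquad z=\pi(m). \tag{4}$$

**Lemma 2.** *Every $\mathcal M$ has a center map $\mu=z+q_z(u)+O(|u|^6)$, where the quartic map $q_z:T_z\to T_z$ is given by*
$$\langle q_z(u),v\rangle=\tfrac18\langle C(u,u,v),\mathrm{II}(u,u)\rangle-\tfrac1{12}\langle C(u,u,u),\mathrm{II}(u,v)\rangle. \tag{5}$$
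*Moreover, $\alpha=\langle\xi,d\mu\rangle$, where $\xi(z,u)\in T_\mu$ is smooth, odd in $u$, and equal to $u+O(|u|^3)$.*

**Lemma 3.** *Let $\mu$ be a center map. For $x$ close to $z$, there is a unique $\sigma_z(x)$ near $z$ with $\mu(x,\sigma_z(x))=z$, and $\sigma_z(X_z(u))=X_z(-u+O(|u|^2))$. The smooth function $\psi_z(x)=\frac14|x-\sigma_z(x)|^2$ has gradient $\Pi_x(x-\sigma_z(x))$. For $x,x'$ close to $z$,*
$$|x-x'|^2\le2\psi_z(x)+2\psi_z(x'), \tag{6}$$
*with equality only if $\mu(x,x')=z$.*

**Lemma 4.** *Let $P$ be a $C^{1,1}$ purifier. Suppose that, on close pairs, $P(m)$ is smooth and $c\perp\ker DP(m)$. Then (3) holds for some $\Delta>0$.*

**Lemma 5.** *Let $\mathcal M$ be semifree, and take $\mu,\xi$ from Lemma 2. There is a $C^{1,1}$ purifier $P=\pi+O(\operatorname{dist}(\cdot,\mathcal M)^2)$ with $P(m)=\mu$ and $DP(m)^{\top}\xi=c$ on all close pairs.*

The purifier of Lemma 5 satisfies the hypotheses of Lemma 4, which gives part (i) of Theorem 1. Parts (ii) and (iii) then follow from Lemma 1 with $\eta=\epsilon$.

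#### 2.5.2 Proof of Theorem 2

The key point is that losslessness alone determines $P$ on midpoints.

**Lemma 6.** *Let $\mu$ be the center map of Lemma 2. Every lossless purifier satisfies $P(m)=\mu(x,x')$ on all sufficiently close pairs.*

*Proof.* **Step 1: the distance to a fiber.** For a close pair $x\ne x'$, we claim that
$$\operatorname{dist}\big(x,P^{-1}(P(m))\big)=|c|. \tag{7}$$
Otherwise, some $w$ has $P(w)=P(m)$ and $|w-x|<|c|$. Move $x$ slightly along $\mathcal M$ to a point $\tilde x$ with $|\tilde x-x'|>2|c|$ and $|\tilde x-w|<|c|$. Since $|x'-m|=|c|$, this contradicts (2).

**Step 2: partners.** Taking $w'=x'=P(w)$ in (2) gives
$$|P(w)-\tilde x|\le2|w-\tilde x|\qquad(\tilde x\in\mathcal M\text{ close to }w). \tag{8}$$
Fix $z$ and a nearby point $x=X_z(u)$. For $v\in T_z$ with $|v|\le|u|$, let $m_v$ be the midpoint of $x$ and $X_z(2v-u)$. Then $m_v=X_z(v)+O(|u|^2)$, and by (8) the same is true of $P(m_v)$.

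The continuous map $v\mapsto v-\Pi_z(P(m_v)-z)$ therefore has size $O(|u|^2)$ on the ball $|v|\le|u|$. By Brouwer's theorem it has a fixed point, where $P(m_v)=z$. Thus $x$ has a *partner*
$$x^*=X_z(-u+O(|u|^2))\quad\text{with}\quad P\big((x+x^*)/2\big)=z.$$

**Step 3: comparison.** Put $\phi(x)=\operatorname{dist}(x,P^{-1}(z))^2$. By (7), $\phi(x)=\frac14|x-x^*|^2$. So $\phi/\psi_z$ extends continuously to $z$ with value $1$. Let $\Omega$ be a small compact neighborhood $\{\psi_z\le r^2\}$ of $z$, with $r$ independent of $z$. We claim that $\phi\ge\psi_z$ on $\Omega$.

Suppose that $\phi/\psi_z$ has minimum $\kappa<1$ on $\Omega$, attained at $x=X_z(u)\ne z$. The smooth function $\chi=|\cdot-(x+x^*)/2|^2$ satisfies $\chi\ge\phi\ge\kappa\psi_z$ on $\Omega$, with equality at $x$. Hence $\nabla\chi(x)=t\nabla\psi_z(x)$ for some $t\le\kappa$. Here $t=\kappa$ at an interior point, and the one-sided Lagrange condition applies at a boundary point. Explicitly,
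$$\Pi_x(x-x^*)=t\,\Pi_x(x-\sigma_z(x)).$$
Both projected vectors equal $2u+O(|u|^2)$, so $t>0$.

The function $H(v)=|X_x(v)-x|^2$ is strictly convex near $0$ and vanishes there. Take $v=\Pi_x(\sigma_z(x)-x)\ne0$. Then $\sigma_z(x)=X_x(v)$ and $x^*=X_x(tv)$. Since $0<t<1$,
$$4\phi(x)=H(tv)<tH(v)\le4\kappa\psi_z(x).$$
This contradicts the choice of $x$.

**Step 4.** Given a close pair, let $z=P(m)$. By (8), both points of the pair lie in $\Omega$. Step 3 gives $\psi_z(x),\psi_z(x')\le|c|^2$. So equality holds in (6), and $\mu(x,x')=z$. ∎

In particular, if a lossless purifier exists, two short chords with the same midpoint have the same center $\mu$. We now find manifolds on which this fails.

**An Open Obstruction.** For $d\ge2$, call $\mathcal M$ *obstructed* if there are $z$ and $a,b\in T_z$ with $\mathrm{II}_z(a,b)=0$ such that
$$(v_1,v_2,v_3)\mapsto C(v_1,a,b)+\mathrm{II}(v_2,b)+\mathrm{II}(a,v_3)\quad\text{is onto }N_z, \tag{9}$$
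and
$$\Gamma:=3\langle C(a,a,b),\mathrm{II}(b,b)\rangle-\langle C(b,b,b),\mathrm{II}(a,a)\rangle\ne0. \tag{10}$$
Call a plane curve obstructed if it has a point with $\mathrm{II}=0$ and $C\ne0$.

The map in (9) is the derivative of the section $(z,a,b)\mapsto\mathrm{II}_z(a,b)$ at its zero. By the implicit function theorem, being obstructed is an open condition.

**Obstructed Manifolds Have No Lossless Purifier.** Consider
$$E_t(z,a,b)=\frac{h_z^+(t(a+b))-h_z^+(t(a-b))}{2t^2}\in N_z.$$
This extends smoothly to $t=0$, with $E_0=\mathrm{II}_z(a,b)$. By (9), $E_t$ has zeros $(z_t,a_t,b_t)$ that tend to $(z,a,b)$ as $t\to0$. By (4), the two chords with coordinates $(z_t,t(a_t\pm b_t))$ have a common midpoint $m$.

Suppose that $P$ is lossless and $d\ge2$. By Lemma 6 the two chords have the same center. Dividing the difference of the centers by $t^4$ and letting $t\to0$ gives $q_z(a+b)=q_z(a-b)$. On the other hand, (5) and $\mathrm{II}(a,b)=0$ give
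$$\begin{aligned}\langle q_z(a+b)-q_z(a-b),a\rangle&=\tfrac12\langle C(a,a,b),\mathrm{II}(a,a)+\mathrm{II}(b,b)\rangle\\&\quad-\tfrac16\langle3C(a,a,b)+C(b,b,b),\mathrm{II}(a,a)\rangle=\Gamma/6.\end{aligned}$$
This contradicts (10).

For an obstructed plane curve, (9) holds with $a=2b\ne0$, so we again get two chords with a common midpoint $m$. Their four endpoints are distinct. They are not collinear, because $C\ne0$ and Rolle's theorem allow a line at most three intersections with the curve near $z$.

Consider the four open discs centered at the endpoints with $m$ on their boundaries. Their union $U$ contains a punctured neighborhood of $m$, so it is connected. If $P$ is lossless, then by (7) and (8), $P(U)$ is a connected subset of a short arc and omits $P(m)$. But $P(U)$ contains both endpoints of a chord, and $P(m)=\mu$ lies between them. This is a contradiction.

**The Case $D\le4d-2$.** We show that every embedding that is not semifree is a limit of obstructed ones. Any small change of $(\mathrm{II}_z,C_z)$ can be realized by adding a cut-off polynomial to $h_z$. This settles $d=1$, so let $d\ge2$ and let $\mathrm{II}_z(a,b)=0$ with $a,b\ne0$.

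We may assume that $a,b$ are independent. Indeed, if they are parallel, take $b'$ close to $b$ and independent of $a$, and subtract from $\mathrm{II}_z$ the small form
$$\mathrm{II}_z(a,b')\,\frac{\langle a,\cdot\rangle\langle a,\cdot\rangle}{|a|^2\langle a,b'\rangle}.$$

Complete $a,b$ to a basis with $e_3,\dots,e_d$. In the vector space of pairs $(\mathrm{II},C)$ with $\mathrm{II}(a,b)=0$, the following normal vectors can be prescribed freely:
$$C(v,a,b)\ \ (v\text{ in the basis}),\qquad\mathrm{II}(a,a),\quad\mathrm{II}(b,b),\qquad\mathrm{II}(a,e_i),\quad\mathrm{II}(b,e_i).$$
There are $3d-2\ge D-d$ of them. So (9) fails only on a proper algebraic subset. The same is true of (10), since $\Gamma$ is a nonzero polynomial on this space. An arbitrarily small change therefore achieves both conditions.

Let $\mathcal G$ consist of the semifree embeddings and the obstructed ones. Semifreeness is open by compactness, so $\mathcal G$ is open and dense. With Theorem 1, this proves the stated equivalence.

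Any embedding can be flattened near a point, after which it is not semifree. So obstructed embeddings exist, which proves statement 2. If $D<2d$, the linear map $\mathrm{II}_z(a,\cdot):T_z\to N_z$ has a kernel, so no embedding is semifree. This proves statement 3.

**The Case $D\ge4d-1$.** Let $\mathcal G$ be the open set of semifree embeddings. Its density is known [11], and we include the short argument.

Deform $\mathcal M$ by $w\mapsto w+A(w)$, where $A$ is a small polynomial map of degree at most two. Fix $z$ and unit vectors $a,b\in T_z$. Adding to $A$ a homogeneous quadratic in $w-z$ preserves the deformed tangent space, and can change the deformed value of $\mathrm{II}_z(a,b)$ in any normal direction. So this value vanishes on a submanifold of codimension $D-d$ in the space of all $(A,z,a,b)$.

The triples $(z,a,b)$ have only $3d-2<D-d$ dimensions. Hence that submanifold projects to a null set of maps $A$. Theorem 1 now gives statement 1. ∎

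## 3 HYPERSURFACES

The synthetic data in [1] have codimension one. For closed hypersurfaces we can drop the genericity assumption, and the purifier has a closed form.

**Theorem 4.** *Let $D=d+1\ge3$. Then $\mathcal M$ has a lossless purifier if and only if it is an ellipsoid. For $\mathcal M=\{x:\langle x,Ax\rangle=1\}$ with $A$ symmetric positive definite, one lossless purifier is $P(w)=e^{tA}w$, where $t=t(w)$ is the unique number that puts this point on $\mathcal M$.*

*Proof.* The stated map is smooth away from the origin, and $\ker DP(m)$ is spanned by $Am$. Since
$$4\langle c,Am\rangle=\langle x,Ax\rangle-\langle x',Ax'\rangle=0,$$
Lemmas 4 and 1 show that it is lossless.

Conversely, suppose that $\mathcal M$ has a lossless purifier. The form $\mathrm{II}$ is definite at a point farthest from the origin. Let $U$ be a component of the open set where it is definite. On $U$, regard $\mathrm{II}$ and $C$ as scalar forms, with $\mathrm{II}>0$.

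If $a,b$ are orthonormal for $\mathrm{II}$, then (9) holds. Since $\mathcal M$ is not obstructed, $3C(a,a,b)=C(b,b,b)$. Let $L(b)$ be the trace of $C(\cdot,\cdot,b)$ with respect to $\mathrm{II}$. Summing over an orthonormal basis containing $b$, and then using homogeneity, gives
$$C(b,b,b)=\frac3{d+2}L(b)\,\mathrm{II}(b,b)\qquad\text{for all }b.$$

We use the Maschke–Pick–Berwald theorem in the form given in [15]: a connected hypersurface of dimension at least two, whose second fundamental form is nondegenerate and divides its cubic form at every point, lies in a quadric.

Since $\mathrm{II}$ is definite on $U$, this quadric is an ellipsoid, an elliptic paraboloid or a two-sheeted hyperboloid. Each has definite second fundamental form everywhere. By continuity $U$ is closed in $\mathcal M$, so $U=\mathcal M$. Compactness leaves only the ellipsoid. ∎

A non-round ellipsoid has nonconstant principal curvatures, so $\gamma>0$. It is an explicit example on which normal projection loses robustness and a curved projection loses none.

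## 4 CONCLUSION

On a generic data manifold with $D\ge4d-1$, one label-free map removes all off-manifold directions without changing the optimal adversarial risk. The dimension threshold is sharp. The fibers of this map must bend away from the normal directions unless the manifold is extrinsically symmetric.

These results concern population risk on a known manifold under small Euclidean attacks, and we give no explicit value for $\Delta$. The impossibility statements in Theorems 2 and 4 apply to a purifier that serves all small budgets. We leave open the threshold for purifiers designed for a single budget, and the estimation of $P$ from samples.

## Appendix A: PROOF OF THEOREM 1

It remains to prove Lemmas 2–5.

### A.1 Proof of Lemma 2

By (4), and because $h^-$ is normal,
$$\alpha=\langle u,dz\rangle+\langle u,dh^+\rangle+\langle h^-,dh^+\rangle. \tag{11}$$
Choose a chart $z=z(\zeta)$, and use $\beta_i=\langle u,\partial_iz\rangle$ as coordinates on $T_z$. When only $\beta$ varies, $dh^+$ is normal and the middle term of (11) vanishes. When only $\zeta$ varies, $dh^+=O(|u|^2)$. Hence
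$$\alpha=\sum_i\beta_i\,d\zeta_i+O(|\beta|^3),\qquad d\alpha=\sum_id\beta_i\wedge d\zeta_i+O(|\beta|^2),$$
with smooth remainders.

So $d\alpha$ is nondegenerate for small $u$, and $\iota_Zd\alpha=\alpha$ defines a smooth vector field $Z$. In coordinates,
$$Z=\big(Z_1(\zeta,\beta),\ \beta+Z_2(\zeta,\beta)\big),\qquad Z_1,Z_2=O(|\beta|^3).$$
Since $\alpha(Z)=0$, Cartan's formula gives $\mathcal L_Z\alpha=\alpha$. The flow $\Phi_t$ of $Z$ therefore satisfies $\Phi_t^*\alpha=e^t\alpha$.

**Construction.** Along a trajectory, substitute $s=e^t$ and $\beta=sv$. The equations become
$$\frac{d\zeta}{ds}=s^{-1}Z_1(\zeta,sv),\qquad\frac{dv}{ds}=s^{-2}Z_2(\zeta,sv).$$
Both right sides extend smoothly across $s=0$ and are $O(|v|^3)$. For small initial $v$ at $s=1$, the solution exists on $[0,1]$ and is smooth in $s$ and in the initial data.

Define $\mu=z(\zeta(0))$. This is the limit of the backward flow, so it does not depend on the chart. It is smooth and equals $z+O(|u|^3)$.

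Exchanging $x$ and $x'$ changes the sign of $\alpha$, and so preserves $Z$. Thus $\mu$ is even in $u$, and $\mu=z+q_z(u)+O(|u|^6)$ with $q_z$ homogeneous of degree four. Its values are tangent at $z$ because $\mu\in\mathcal M$.

**The center property.** Let $V\in\ker d\mu$. The corresponding variation of $\zeta(s)$ vanishes at $s=0$, so it is $O(s)$. The variation of $\beta=sv$ is also $O(s)$, and so are the coefficients of $\alpha$ along the trajectory. Therefore
$$s\,\alpha(V)=\alpha(D\Phi_{\log s}V)=O(s^2).$$
Letting $s\to0$ gives $\alpha(V)=0$. So $\mu$ is a center map.

**Expansions.** Since $\mu$ is a submersion, $\alpha=\langle\xi,d\mu\rangle$ for a unique smooth $\xi\in T_\mu$, which is odd in $u$. The vectors $\partial_{\zeta_i}\mu=\partial_iz+O(|u|^4)$ form a basis of $T_\mu$. Evaluating $\alpha$ on each $\partial_{\zeta_i}$ gives $\xi=u+O(|u|^3)$.

Next, evaluate $\alpha=\langle\xi,d\mu\rangle$ on a variation $v$ of $u$ alone. By (11), the terms of degree four in $u$ give
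$$\langle u,Dq_z(u)v\rangle=\tfrac16\langle C(u,u,u),\mathrm{II}(u,v)\rangle. \tag{12}$$
Taking $v=u$ yields $\langle u,q_z(u)\rangle=\frac1{24}\langle C(u,u,u),\mathrm{II}(u,u)\rangle$. Differentiate this in direction $v$ and subtract (12) to obtain (5). ∎

### A.2 Proof of Lemma 3

By symmetry and $\mu(x,x)=x$, both partial derivatives of $\mu$ on the diagonal equal half the identity. The implicit function theorem gives $\sigma_z(x)$, smooth in $(z,x)$, with $\sigma_z(z)=z$ and $D\sigma_z(z)=-I$. By symmetry, $\sigma_z$ is an involution.

The pairs $(x,\sigma_z(x))$ lie in one fiber of $\mu$, on which $\langle c,dm\rangle=0$. Since $\psi_z=|c|^2$ and $c=x-m$, we get $d\psi_z=2\langle c,dx\rangle$. This is the gradient formula.

For $x=X_z(u)$ and $x'=X_z(u')$, consider the smooth function
$$G(u,u')=2\psi_z(x)+2\psi_z(x')-|x-x'|^2=|u+u'|^2+O\big((|u|+|u'|)^3\big).$$
For small $u$, it is strictly convex in $u'$ on a ball of uniform radius. At $x'=\sigma_z(x)$ it vanishes, and so does its gradient in $x'$, which is
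$$2\Pi_{x'}(x'-\sigma_z(x'))-2\Pi_{x'}(x'-x).$$
Hence $G\ge0$, with equality only at $x'=\sigma_z(x)$. ∎

### A.3 Proof of Lemma 4

The hypotheses imply that $\mu=P\circ m$ is a center map. Since $P$ is the identity on $\mathcal M$, the derivative $DP(w):\mathbb R^D\to T_{P(w)}$ is onto near $\mathcal M$, with a uniformly bounded right inverse. As $c\perp\ker DP(m)$, there is a constant $K$ with
$$|\langle c,v\rangle|\le K|c|\,|DP(m)v|\qquad(v\in\mathbb R^D).$$

Let $x\in\mathcal M$, $w\in B_\Delta(x)$ and $z=P(w)$. Let $m,c$ belong to the pair $(x,\sigma_z(x))$. The points $w$, $z$, $\sigma_z(x)$ and $m$ are all within $O(\Delta)$ of $x$.

We have $P(m)=P(w)$, and $DP$ is Lipschitz. After enlarging $K$, Taylor's formula gives $|DP(m)(w-m)|\le K|w-m|^2$. For small $\Delta$, it follows that
$$|w-x|^2=|w-m-c|^2\ge|c|^2+(1-2K^2|c|)\,|w-m|^2\ge|c|^2=\psi_z(x).$$
If also $w'\in B_\Delta(x')$ and $P(w')=z$, then likewise $|w'-x'|^2\ge\psi_z(x')$. Now (6) gives (3). ∎

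### A.4 Proof of Lemma 5

We must extend $\mu$ from the set of midpoints, with a condition on the derivative. That set is singular along $\mathcal M$, but semifreeness makes it smooth in polar coordinates.

**Polar coordinates.** Let $\mathcal A$ be the manifold of triples $(z,\pm\theta,\rho)$, where $\theta\in T_z$ is a unit vector taken up to sign and $|\rho|<r$. Such a triple represents the unordered pair with $u=\pm\rho\theta$. A smooth function of $(z,u)$ that is even in $u$ is a smooth function on $\mathcal A$. If it is $O(|u|^i)$, its quotient by $\rho^i$ is also smooth.

Let $\mathcal B$ be the manifold of triples $(z,\nu,\ell)$, where $\nu\in N_z$ is a unit vector and $\ell\in\mathbb R$. Put $w=z+\ell^2\nu$. For small $\ell>0$, these are coordinates on a neighborhood of $\mathcal M$ with $\mathcal M$ removed.

The vector $n=\rho^{-2}h_z^+(\rho\theta)$ is smooth on $\mathcal A$, and equals $\frac12\mathrm{II}(\theta,\theta)\ne0$ at $\rho=0$. For small $r$, define
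$$j:\mathcal A\to\mathcal B,\qquad j(z,\pm\theta,\rho)=\big(z,\ n/|n|,\ \rho|n|^{1/2}\big).$$
Then $w\circ j=m$.

**The map $j$ is an embedding.** At $\rho=0$ this is Hopf's argument [12]. If $\mathrm{II}(\theta,\theta)=\kappa^2\mathrm{II}(\theta',\theta')$, then $\mathrm{II}(\theta+\kappa\theta',\theta-\kappa\theta')=0$, so $\theta=\pm\theta'$. If $v\perp\theta$ and $\mathrm{II}(\theta,v)=\kappa\,\mathrm{II}(\theta,\theta)$, then $\mathrm{II}(\theta,v-\kappa\theta)=0$, so $v=0$. Also $d\ell=|n|^{1/2}d\rho$ at $\rho=0$.

Thus $j$ is injective on the compact set $\{\rho=0\}$, and its derivative is injective there. For small $r$, it is therefore an embedding onto a submanifold $\Sigma\subset\mathcal B$.

The map $(z,\ell)$ restricted to $\Sigma$ is a submersion. So $T\Sigma$ has a smooth complement $W$ in $T\mathcal B|_\Sigma$ on which $dz=0$ and $d\ell=0$.

**The correction.** Put $k=c-D\pi(m)^{\top}\xi$. This vector is odd in $u$. It is $O(|u|^3)$, because $c$ and $\xi$ both equal $u+O(|u|^3)$ and $D\pi(m)=\Pi_z+O(|u|^2)$. Consequently,
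$$\frac{\mu-z}{\ell^4}\qquad\text{and}\qquad\frac{\xi k^{\top}}{\ell^2|\xi|^2}$$
are well defined and smooth on all of $\Sigma$. In each fraction, the numerator is even and $O(\rho^4)$, and the denominator is $\rho^4$ times a positive smooth function.

Using a tubular neighborhood of $\Sigma$ and a cutoff, and shrinking $r$, choose a smooth $F:\mathcal B\to\mathbb R^D$ such that, along $\Sigma$,
$$F=\frac{\mu-z}{\ell^4},\qquad dF(V)=\frac{\langle k,d\nu(V)\rangle}{\ell^2|\xi|^2}\,\xi\quad(V\in W).$$
For small $\ell\ge0$, define
$$Q(z+\ell^2\nu)=\ell^4F(z,\nu,\ell),\qquad P(w)=\pi\big(\pi(w)+Q(w)\big).$$

**Regularity.** Let $\lambda=\ell^2=\operatorname{dist}(w,\mathcal M)$. Away from $\mathcal M$, the derivatives of order $i=1,2$ of $(z,\nu,\ell)$ with respect to $w$ are $O(\lambda^{-i})$. Those of $\ell^4=\lambda^2$ are $O(\lambda^{2-i})$. Hence
$$Q=O(\lambda^2),\qquad DQ=O(\lambda),\qquad D^2Q=O(1).$$
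So $Q$ is $C^1$, with $DQ=0$ on $\mathcal M$. Its derivative is Lipschitz: use the third bound on segments that avoid $\mathcal M$, and the second on segments that meet it. Thus $P$ is a $C^{1,1}$ purifier, and $P=\pi+O(\lambda^2)$.

**Values at midpoints.** Both required identities are trivial for $u=0$, so consider a point of $\Sigma$ with $\ell>0$. There $Q(m)=\mu-z$ and $\pi(m)=z$. Therefore $P(m)=\mu$.

We claim that $\langle\xi,dQ\rangle=\langle k,dw\rangle$ at this point. On $W$, this follows from $dw=\ell^2d\nu$, $dQ=\ell^4dF$ and the choice of $dF$. On $T\Sigma$, we have $w=m$ and $Q=\mu-\pi(m)$, so Lemma 2 gives
$$\langle\xi,dQ\rangle=\langle c,dm\rangle-\langle\xi,D\pi(m)\,dm\rangle=\langle k,dm\rangle.$$
This proves the claim, which says that $DQ(m)^{\top}\xi=k$.

Finally, $DP(m)=\Pi_\mu\big(D\pi(m)+DQ(m)\big)$ and $\xi\in T_\mu$. Hence
$$DP(m)^{\top}\xi=D\pi(m)^{\top}\xi+k=c.$$
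This proves Lemma 5 and completes the proof of Theorem 1. ∎

## Appendix B: PROOF OF THEOREM 3

**Confusable pairs.** For small $\epsilon$, we have $z\in\pi(B_\epsilon(x))$ if and only if $x=X_z(u)$ with $|u|<\epsilon$. Indeed, if $\pi(w)=z$ and $|w-x|<\epsilon$, then $|x-z|<2\epsilon$ and $|u|=|\Pi_z(x-w)|<\epsilon$. For the converse, take $w=z+h_z(u)$.

So the $\epsilon$-confusable pairs for $\pi$ are exactly the pairs $x=X_z(u)$, $x'=X_z(-u')$ with $|u|,|u'|<\epsilon$. They form an open set of close pairs, so the supremum of their distances is not attained. By Lemma 1, this supremum is $2\eta(\epsilon)$.

**The expansion.** Put $s=|u-u'|$ and
$$\lambda=\sup_{z,\ |v|<\epsilon}|h_z^-(v)|=\gamma\epsilon^3/6+O(\epsilon^5).$$
We have $|u+u'|^2\le4\epsilon^2-s^2$, and $|h_z^+(u)-h_z^+(u')|\le K\epsilon s$ for a constant $K$. Splitting $x-x'$ into tangent and normal parts, and maximizing over $s$, gives
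$$|x-x'|^2\le4\epsilon^2-s^2+(K\epsilon s+2\lambda)^2\le4\epsilon^2+\frac{4\lambda^2}{1-K^2\epsilon^2}. \tag{13}$$
For a matching lower bound, let $u=u'$ tend to $\epsilon v$, where the unit vector $v\in T_z$ attains $\gamma$. Then $|x-x'|^2$ tends to $4\epsilon^2+4|h_z^-(\epsilon v)|^2$. Therefore
$$\eta(\epsilon)^2=\epsilon^2+\gamma^2\epsilon^6/36+O(\epsilon^8),$$
and taking square roots gives the stated expansion.

**Symmetric manifolds.** If $\mathcal M$ is extrinsically symmetric, every $h_z$ is even. Then $\lambda=0$, and (13) gives $\eta(\epsilon)=\epsilon$. So $\pi$ is lossless.

**All other manifolds.** By Ferus's theorem [14], a compact connected submanifold of $\mathbb R^D$ with $\nabla\mathrm{II}=0$ is extrinsically symmetric. So if $\mathcal M$ is not extrinsically symmetric, then $C\not\equiv0$, and $\gamma>0$ by polarization. Hence $\eta(\epsilon)>\epsilon$ for every small $\epsilon$, and $\pi$ is not lossless.

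In this case, choose nonempty open $V,V'\subset\mathcal M$ such that all pairs in $V\times V'$ are confusable and more than $2\epsilon$ apart. Give them opposite labels and uniform mass $(1-\delta)/2$ each. Spread the remaining mass $\delta$ uniformly over $\mathcal M$, with any labels. The optimal adversarial risk is at most $\delta$.

Let $f$ be constant on almost every normal $\epsilon$-disc. For $(x,x')\in V\times V'$, the set $\pi(B_\epsilon(x))\cap\pi(B_\epsilon(x'))$ is nonempty, and it is open because $\pi$ is a submersion. It therefore contains a point on whose normal disc $f$ is constant. That disc meets both balls, so $f$ cannot be robustly correct at both $x$ and $x'$. Thus $f$ fails on all of $V$ or on all of $V'$, and $R_{adv}(f,\epsilon)\ge(1-\delta)/2$. ∎
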